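# Event-Triggered Discrete-Time Multivariable Extremum Seeking: The Exact Asymptotic Number of Updates for Smooth Strongly Convex Maps under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many control updates a discrete-time extremum seeking loop needs when its measurements are noisy. We keep the architecture of Rodrigues, Oliveira, Krstić and Allgöwer and redesign its gradient estimate, tuning law and trigger. Local practical convergence for quadratic maps is thereby strengthened to global convergence to the optimizer itself, for every step size and every prescribed dwell time. The map must have a Lipschitz gradient, a unique minimizer and the Polyak–Łojasiewicz property, with known constants. The noise must be sub-Gaussian of known level. Without noise, convergence is exponential. With noise, we obtain an explicit asymptotic event count for each error envelope in a regular class, provided the map is sufficiently smooth near its optimizer. For two or more inputs, Gaussian noise and almost every affine perturbation of a smooth strongly convex map, no causal controller improves on this count, even in the leading constant. For the envelope $(\ln\ln k/k)^{1/4}$, the count is asymptotic to $\ln k/\ln\ln\ln k$, whereas a schedule fixed in advance needs at least a constant multiple of $\ln k$ update instants.

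**Index Terms.** Extremum Seeking; Event-Triggered Control; Discrete-Time Systems; Measurement Noise; Fundamental Limits.

## I. Introduction

A controller that optimizes a plant over a network must learn where the optimum lies, keep the plant close to it while learning, and send few commands. Measurement noise puts these goals in conflict, because a plant held near its optimum reveals little about the direction in which it should move.

Extremum seeking (ES) learns by adding a periodic dither to the input and demodulating the output [2]. A persistent dither leaves a residual error, which unbiased ES removes by letting the amplitude decay [3]. In discrete time, Jbara, Fridman and Yang [4] prove semiglobal exponential convergence of such a scheme for noise-free quadratic maps, under delays with a known bound. Their control is updated at every sample.

Event-triggered control holds the input until a test on the measurements calls for a new value [5]. Rodrigues, Oliveira, Krstić and Allgöwer combined it with discrete-time ES for scalar [6] and multivariable [1] quadratic maps. Theorem 1 of [1] takes a sufficiently small step size $h$ and a dither amplitude $a$. It states local exponential convergence to an $\mathcal O(a+h)$ neighborhood of the optimizer, with at least two steps between events, and its argument goes through an averaged loop. A later small-gain analysis [7] treats the measured signal directly, in continuous time, and also gives local practical convergence for quadratic maps. These theorems do not cover measurement noise, and they do not determine how many updates are necessary.

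This paper retains the integrator, zero-order hold and sinusoidal dither of [1]. It changes the estimate, the tuning law and the trigger, and it lets the amplitude decrease. There are three results.

1. For Polyak–Łojasiewicz maps with a Lipschitz gradient, a unique minimizer and known constants, the actual loop converges globally and without residual error. This holds for every $h$ and every dwell time, under sub-Gaussian noise of known level (Theorem 1).

2. For such maps, if sufficiently smooth near the optimizer, the error stays almost surely within a multiple of a chosen envelope $\phi(k)$, using at most $(1+o(1))N^*(k)$ events (Theorem 2). For at least two inputs, Gaussian noise and almost every affine perturbation of a smooth strongly convex map, every causal controller needs that many (Theorem 3). The quadratic maps of [1] form one such family. Three cases of the general formula (2) are:

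| Envelope $\phi(k)$ | $N^*(k)$, asymptotically |
|---|---|
| $k^{-\gamma}$, $0<\gamma<1/4$ | $\dfrac{2\ln\ln k}{\ln\left(\frac1{2\gamma}-1\right)}$ |
| $k^{-1/4}(\ln k)^\beta$, $\beta>0$ | $\dfrac{\ln k}{4\beta\ln\ln k}$ |
| $(\ln\ln k/k)^{1/4}$ | $\dfrac{\ln k}{\ln\ln\ln k}$ |

3. In the same Gaussian setting, at the last envelope, event triggering beats every fixed schedule by an unbounded factor (Theorem 4).

The barrier at the exponent $1/4$ is known: even for quadratic maps, the time-averaged output error is at least of order $k^{-1/2}$ in the minimax sense [8]. The closest work on counting updates concerns batched bandits [9] and batched convex optimization [10], [11], where logarithmic and doubly logarithmic numbers of rounds appear. Those results fix a budget and bound the regret or the final error. Here the error is constrained at all times, event times may depend on every measurement, and the leading constant is determined.

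Several ingredients are borrowed. Shrinking perturbations go back to Kiefer and Wolfowitz [12], and alternating measurement with motion is standard in sampled-data ES [13]. Local polynomial models and sample sizes of order $a^{-4}$ come from derivative-free trust-region methods [14], [15]. The proof of Theorem 4 adapts a change-of-measure argument from sequential testing that goes back to Farrell [16].

## II. Preliminaries

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\log_2^+=\max\{\log_2,0\}$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f=\mathcal O(g)$ and $g=\mathcal O(f)$. In almost sure (a.s.) statements, hidden constants may depend on the sample path.

**Definition 1 (Rate Profile).** A *rate profile* is a continuous, concave, nondecreasing function $\Delta:[0,\infty)\to[0,\infty)$ with $\Delta(0)=0$ and $\liminf_{x\to\infty}4^{\Delta(x)}/\ln x>0$. Its *order* is $\lambda=1+\lim_{x\to\infty}\Delta(x)/x$. Its *envelope* $\phi$ is defined by

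$$T(x)=16^x4^{\Delta(x)},\qquad x(k)=T^{-1}(k),\qquad \phi(k)=2^{-x(k)},\tag{1}$$

with $x(0)=0$. For $x\ge1$ and large $k$, define

$$\Lambda(x)=\int_1^x\frac{dz}{z\ln(1+\Delta(z)/z)},\qquad N^*(k)=2\Lambda(x(k)).\tag{2}$$

Up to a constant, $2^{\Delta(x(k))}=\sqrt k\,\phi(k)^2$ is the signal-to-noise ratio of $k$ measurements taken at distance $\phi(k)$ from the optimizer. The function $\Lambda$ counts iterations of $x\mapsto x+\Delta(x)$, as the next lemma makes precise. Lemmas 1–4 are proved in Appendix B.

**Lemma 1.** *For every rate profile:*

*(i) $k\phi(k)^4$ is nondecreasing, and $\sum_{i=0}^k\phi(i)^2\le3\cdot4^{x(k)+\Delta(x(k))}$.*

*(ii) $\Lambda$ is concave and unbounded, and $\Lambda'\ge1/\Delta$. For $x\ge1$, $t\in[0,1]$ and $Y\ge0$,*

$$\Lambda(x+t\Delta(x))-\Lambda(x)\ge t,\tag{3}$$

$$\Lambda(x+\Delta(x)+Y)-\Lambda(x)\le(1+o(1))\big(1+Y/\Delta(x)\big),\tag{4}$$

*where $o(1)$ refers to $x\to\infty$ and does not depend on $Y$.*

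## III. Problem Formulation

Fix $h>0$ and $\hat\theta[0]\in\mathbb R^n$. The loop is

$$y[k]=Q(\theta[k])+\nu[k],\qquad\theta[k]=\hat\theta[k]+S[k],\qquad\hat\theta[k+1]=\hat\theta[k]+hu[k].\tag{5}$$

We treat minimization. For maximization, replace $y$ by $-y$.

**Assumption 1.** The gradient $\nabla Q$ is $L$-Lipschitz. There is a point $\theta^*$ such that, with $Q^*=Q(\theta^*)$ and $V=Q-Q^*$,

$$\frac\mu2\|\theta-\theta^*\|^2\le V(\theta)\le\frac1{2\mu}\|\nabla Q(\theta)\|^2\qquad\text{for all }\theta.\tag{6}$$

The constants $0<\mu\le L$ are known, and $\kappa=L/\mu$.

Convexity is not required. The assumption covers all strongly convex maps with a Lipschitz gradient, including the quadratic maps of [1]. Together with the descent lemma, it gives

$$\mu\|\theta-\theta^*\|\le\|\nabla Q(\theta)\|\le L\|\theta-\theta^*\|,\qquad\frac{\|\nabla Q(\theta)\|^2}{2L}\le V(\theta)\le\frac L2\|\theta-\theta^*\|^2.\tag{7}$$

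**Assumption 2.** For a known $\sigma\ge0$, all $k$ and all real $t$,

$$\mathbb E\big[e^{t\nu[k]}\mid\nu[0],\dots,\nu[k-1]\big]\le e^{\sigma^2t^2/2}.$$

Set $k_0=0$. The *events* $k_1<k_2<\cdots$ are the instants $k\ge1$ with $u[k]\ne u[k-1]$, and $N(k)$ is their number up to time $k$. With $\tilde\theta=\hat\theta-\theta^*$, accuracy is measured by

$$\mathcal E[k]=\|\tilde\theta[k]\|+\|S[k]\|.$$

This controls both errors considered in [1]:

$$\|\theta[k]-\theta^*\|\le\mathcal E[k],\qquad|Q(\theta[k])-Q^*|\le\tfrac L2\mathcal E[k]^2.$$

As in [1], changes of the dither are not events. Its size is included in $\mathcal E$, so that it cannot serve as a free control input.

### A. Dither and Gradient Estimate

Let $s[k]=[\sin(\omega_1hk),\dots,\sin(\omega_nhk)]^\top$, and fix an integer $d\ge1$.

**Assumption 3.** $\omega_ih=2\pi r_i/P$ for positive integers $r_i$ and $P$. The sums $\sum_i\alpha_ir_i$, over vectors of nonnegative integers with $\sum_i\alpha_i\le d$, are pairwise distinct and smaller than $P/2$.

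One choice is $r_i=(d+1)^{i-1}$ and $P=2d(d+1)^{n-1}+1$. For $d=1$, one may take $r_i=i$ and $P=2n+1$, as in [4].

**Lemma 2.** *Over one period, $\sum s[k]=0$ and $\sum s[k]s[k]^\top=\frac P2I_n$. A polynomial of degree at most $d$ that vanishes at $s[0],\dots,s[P-1]$ is zero.*

Choose $a_0>0$, $\delta\in(0,1)$, a dwell time $k^*\ge1$, and a multiple $D\ge k^*$ of $P$. Let $\Delta$ be a rate profile or the zero function. At *level* $j$, the dither is $S[k]=a_js[k]$ with $a_j=2^{-j}a_0$.

Measurements are collected in *windows*. During a window, $u=0$ and $\hat\theta$ has a constant value $\bar\theta$. Windows are numbered $w=1,2,\dots$ across all levels. If window $w$ is at level $j$, its length is

$$W=D\max\left\{1,\left\lceil\frac{\eta\,\Gamma}{Da_j^4}\right\rceil\right\},\qquad\eta=\frac{64\sigma^2}{nL^2},\qquad\Gamma=\max\left\{\ln\frac{4nw^2}\delta,\ 4^{\Delta(j)}\right\}.\tag{8}$$

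Let $\bar y_m$ and $\bar\nu_m$ be the means of $y$ and $\nu$ over the instants $k\equiv m\pmod P$ of the window. The gradient estimate is the window average of the demodulated output $(2/a_j)s[k]y[k]$:

$$\hat G=\frac2{a_jP}\sum_{m=0}^{P-1}s[m]\,\bar y_m.\tag{9}$$

Call the window *accurate* if $\|\hat G-\nabla Q(\bar\theta)\|\le nLa_j$.

**Lemma 3.** *Window $w$ is inaccurate with probability at most $\delta/(2w^2)$. If $\sigma=0$, every window is accurate.*

### B. Tuning Law

Two displacements $\xi$ are used.

- The *gradient step* is $\xi=-\hat G/L$.
- The *model step* is $\xi=a_jz$. Here $z$ minimizes $q$ on the ball $\|z\|\le R:=8n\kappa$, with ties broken lexicographically, and $q$ is the polynomial of degree at most $d$ that minimizes $\sum_m(\bar y_m-q(s[m]))^2$.

**Lemma 4.** *Let $d\ge2$ and let $Q$ be $C^{d+1}$ near $\theta^*$. There is a constant $C$ such that, for all sufficiently large $j$ and whenever $\|\bar\theta-\theta^*\|\le Ra_j$, the model step satisfies*

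$$\|\bar\theta+\xi-\theta^*\|\le C\Big(a_j^d+a_j^{-1}\max_m|\bar\nu_m|\Big).\tag{10}$$

### C. Event-Triggering Mechanism

**Definition 2 (Event-Triggering Condition).** Start at $k=0$ with $j=0$. For $w=1,2,\dots$, *cycle* $w$ consists of window $w$ followed by one of two actions.

1. If $\|\hat G\|\le3nLa_j$, keep $u=0$ and increase $j$ by one.
2. If $\|\hat G\|>3nLa_j$, the trigger *fires*. Hold $u=\xi/(hD)$ for $D$ steps and keep $j$ unchanged. Use the model step if $d\ge2$, $j\ge1$ and this is the first window of level $j$. Otherwise use the gradient step.

A firing moves $\hat\theta$ along the segment from $\bar\theta$ to $\bar\theta+\xi$ and causes at most two events. The amplitude needs no separate transmission, since the actuator halves it whenever a window ends without a command.

**Remark 1.** The rule of [1] compares instantaneous values $G[k]=M[k]y[k]$, where $M$ is the demodulation signal. It fires when $\|G[k_l]-G[k]\|>\varrho\|G[k]\|$. Thresholds $\varrho<1$ are allowed there, and the simulation uses $\varrho\approx0.53$. Since $M[0]=0$, such a rule fires at $k=1$ whenever $G[1]\ne0$. The two-step dwell time therefore does not transfer from the averaged loop to the measured one. No result of [1] is used below.

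### D. Closed-Loop System over One Level

Define

$$B=2+\left\lceil\tfrac{8\kappa}3\ln(8\kappa)\right\rceil,\qquad C_0=17n\kappa^{3/2}.$$

**Lemma 5.** *(i) If the trigger fires after an accurate window, then $\|\nabla Q(\bar\theta)\|>2nLa_j$ and $V(\bar\theta)>2n^2La_j^2$. If a gradient step follows, then $V(\hat\theta[k])\le V(\bar\theta)$ during the motion, and $V(\bar\theta+\xi)\le e^{-3/(4\kappa)}V(\bar\theta)$.*

*(ii) Let $j\ge1$, and suppose that the last window of level $j-1$ and all windows of level $j$ are accurate. Then level $j$ starts with $\|\tilde\theta\|\le Ra_j$, has at most $B$ cycles, and satisfies $\mathcal E[k]\le C_0a_j$ throughout.*

*Proof.* (i) Put $g=\nabla Q(\bar\theta)$. Firing and accuracy give $\|g\|>2nLa_j$, and (7) gives the lower bound on $V$. In particular, $\|\hat G-g\|\le\|g\|/2$. For $t\in[0,1]$, the descent lemma and $t^2\le t$ yield

$$V(\bar\theta-t\hat G/L)\le V(\bar\theta)-\frac t{2L}\big(\|g\|^2-\|\hat G-g\|^2\big)\le\Big(1-\frac{3t}{4\kappa}\Big)V(\bar\theta),$$

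where the last step uses (6).

(ii) The last window of level $j-1$ did not fire, so $\|g\|\le4nLa_{j-1}=8nLa_j$ there. By (7), level $j$ starts with $\|\tilde\theta\|\le Ra_j$. A model step keeps $\|\tilde\theta\|\le2Ra_j$, and gradient steps do not increase $V$. Hence $V(\hat\theta[k])\le2LR^2a_j^2$ throughout the level. By (6),

$$\mathcal E[k]\le(2\sqrt\kappa R+\sqrt n)a_j\le C_0a_j.$$

The ratio of $2LR^2a_j^2$ to $2n^2La_j^2$ is $64\kappa^2$. By (i), at most $\lceil\frac{4\kappa}3\ln(64\kappa^2)\rceil=B-2$ firings can follow the first cycle. One further window ends the level. ∎

## IV. Stability Analysis

The first theorem is the counterpart of [1, Theorem 1].

**Theorem 1.** *Let Assumptions 1–3 hold, and apply Definition 2 with $\Delta\equiv0$. For any $h>0$, $k^*\ge1$ and $\hat\theta[0]$, put*

$$\chi=\max\{1,\sqrt\kappa\|\tilde\theta[0]\|/a_0\},\qquad B_1=B(3+\log_2\chi).$$

*Then $k_{l+1}-k_l\ge k^*$ for all $l$. With probability at least $1-\delta$, for all $k\ge1$,*

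$$\mathcal E[k]\le C_0\chi\max\left\{2a_0\,2^{-k/(4BD)},\ \left(\frac{2\eta B_1\ln(4nk^2/\delta)}k\right)^{1/4}\right\},\tag{11}$$

*and, if $\sigma>0$,*

$$N(k)\le2B_1+\tfrac B2\log_2^+(ka_0^4/\eta).\tag{12}$$

*If $\sigma=0$, then (11) holds with probability one and its second term vanishes, so convergence is global and exponential.*

*Proof.* By Lemma 3, all windows are accurate with probability at least $1-\delta$, and with probability one if $\sigma=0$. We work on this event and treat convergence first, then the events.

*A. Global Convergence*

Level $0$ uses only gradient steps. By Lemma 5(i), (6) and (7), during a cycle $w$ of this level,

$$\|\tilde\theta[k]\|\le\sqrt\kappa\,e^{-3(w-1)/(8\kappa)}\|\tilde\theta[0]\|\le\chi a_02^{-(w-1)/B}.$$

If $w\ge2$, then window $w-1$ fired, so $2nLa_0<L\chi a_02^{-(w-2)/B}$. Thus every cycle of level $0$ satisfies

$$1\le\chi2^{-(w-1)/B}.\tag{13}$$

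In particular, level $0$ has $w_0\le1+B\log_2\chi$ cycles.

A cycle $w$ of level $j\ge1$ has $w\le w_0+jB$. Applying (13) at $w_0$ gives $a_j\le\chi a_02^{-(w-1)/B}$. Together with Lemma 5(ii), this shows that in any cycle $w$ of any level $j\ge0$,

$$\mathcal E[k]\le C_0\chi\min\{a_02^{-(w-1)/B},\ a_j\}.\tag{14}$$

By (8), such a cycle lasts at most $2D+\eta a_j^{-4}\ln(4nw^2/\delta)$ steps. Summing over cycles, and using $w_0+\frac{16}{15}B\le B_1$, we get

$$k\le2Dw+\eta B_1a_j^{-4}\ln(4nw^2/\delta).$$

If $k\le4Dw$, then $2^{-(w-1)/B}\le2\cdot2^{-k/(4BD)}$. Otherwise $w\le k$ and $a_j^4\le2\eta B_1\ln(4nk^2/\delta)/k$. In both cases, (14) gives (11).

*B. Dwell Time and Number of Events*

On every sample path, $u$ changes only at multiples of $D\ge k^*$. This proves the dwell time.

Now let $\sigma>0$. If $k$ lies in level $j\ge1$, a window of level $j-1$ has been completed, so $k\ge\eta16^{j-1}/a_0^4$. Hence $j\le1+\frac14\log_2^+(ka_0^4/\eta)$. Since $N(k)\le2(w_0+jB)$, (12) follows. ∎

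For smoother maps, one model step keeps the trigger silent over many levels.

**Theorem 2.** *Let Assumptions 1–3 hold, and apply Definition 2 with a rate profile $\Delta$ of order $\lambda$. For every $h>0$, $k^*\ge1$ and $\hat\theta[0]$, events are at least $k^*$ steps apart, and the following hold almost surely.*

*(a) If $\sigma>0$, then $\mathcal E[k]=\mathcal O(\phi(k))$.*

*(b) If $\sigma>0$, $d\ge\max\{2,\lambda\}$ and $Q$ is $C^{d+1}$ near $\theta^*$, then*

$$\limsup_{k\to\infty}N(k)/N^*(k)\le1.$$

*(c) If $\sigma=0$, $d\ge2$ and $Q$ is $C^{d+1}$ near $\theta^*$, then convergence is exponential and $N(k)\le2\ln k/\ln d+\mathcal O(1)$.*

*Proof.* The dwell time follows as before. By Lemma 3 and the Borel–Cantelli lemma, only finitely many windows are inaccurate.

Every level ends. Otherwise, by Lemma 5(i), $V$ would eventually decrease geometrically while staying above $2n^2La_j^2$. Hence Lemma 5(ii) applies to all large $j$, and $w=\mathcal O(j)$ at level $j$.

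*A. Error Envelope*

Let $\sigma>0$. The growth condition in Definition 1 gives $\Gamma\asymp4^{\Delta(j)}$, so the windows of level $j$ have length $W\asymp T(j)$. Also $T(x+1)\ge16T(x)$.

For $k$ in a large level $j$, it follows that $c_1T(j-1)\le k\le c_2T(j)$, with positive $c_1,c_2$ independent of $j$. The same growth inequality then gives

$$x(k)=j+\mathcal O(1).\tag{15}$$

Thus $\mathcal E[k]\le C_0a_j=\mathcal O(\phi(k))$, which proves (a).

*B. Number of Events with Noise*

Fix $\epsilon\in(0,1/2)$. Call a level *active* if the trigger fires in it. The trigger then fires after its first window, since otherwise the level would end there. Call level $j$ *noisy* if its first window has

$$\max_m|\bar\nu_m|>a_j^2\,2^{-(1-\epsilon)\Delta(j)}.$$

By (8) and fact (F1) of Appendix A, the conditional probability of this event, given the past at the start of the level, is at most

$$p_j=2P\exp\left(-\frac{32\cdot4^{\epsilon\Delta(j)}}{nL^2P}\right)=o(1/\Delta(j)).$$

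Lemma 1 gives $\sum_{i=2}^j1/\Delta(i)\le\Lambda(j)\to\infty$, so $\sum_{i\le j}p_i=o(\Lambda(j))$. By (F2), there are a.s. only $o(\Lambda(j))$ noisy levels up to $j$. Each large one contributes at most $2B$ events.

Let $j$ be a large active level that is not noisy. Since $d\ge\max\{2,\lambda\}$, we have $(d-1)j\ge(1-\epsilon)\Delta(j)$. By Lemma 4 and $\Delta(j)\to\infty$, the model step ends with

$$\|\tilde\theta\|\le C'a_j2^{-(1-\epsilon)\Delta(j)}\le a_j2^{-(1-2\epsilon)\Delta(j)}.$$

The gradient at this point has norm at most $La_{j'}$ whenever $j\le j'\le j+(1-2\epsilon)\Delta(j)$. By Lemma 5(i), the trigger does not fire again at any of these levels.

So level $j$ contributes at most two events. By (3), $\Lambda$ increases by at least $1-2\epsilon$ between $j$ and the next active level. Consequently, for $k$ in level $j$,

$$N(k)\le\frac{2\Lambda(j)}{1-2\epsilon}+o(\Lambda(j)).$$

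Since $\Lambda'$ is bounded, (15) gives $\Lambda(j)\sim\Lambda(x(k))$. Letting $\epsilon\downarrow0$ along a sequence proves (b).

*C. Number of Events without Noise*

If $\sigma=0$, then $W=D$ regardless of $\Delta$, and Theorem 1 gives exponential convergence. By (10), a model step at a large level $j$ leaves an error of at most $Ca_j^d$.

As in Part B, that level contributes at most two events, and the next active level is at least $dj-\mathcal O(1)$. Hence there are at most $\ln j/\ln d+\mathcal O(1)$ active levels up to $j$. Since $j\le k$, (c) follows. ∎

**Remark 2 (Unknown Delays).** Parts (a) and (b) extend to $y[k]=Q(\theta[k-\tau[k]])+\nu[k]$, where $0\le\tau[k]\le k$ is any sequence bounded by an unknown constant. In each window, apply each value $s[m]$ for $2W/P$ consecutive steps, and compute $\bar y_m$ from the second half of that block. This doubles the window lengths. Since $W\to\infty$ when $\sigma>0$, the delay affects the means $\bar y_m$ in only finitely many windows, and the proof above allows finitely many arbitrary windows.

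## V. Optimality of the Number of Updates

A *causal controller* chooses $S[k]$ from $y[0],\dots,y[k-1]$ and $u[k]$ from $y[0],\dots,y[k]$. It does so measurably and may use an independent random seed. Its dither may be redesigned at every step.

Fix $Q_0\in C^2(\mathbb R^n)$ with $\mu I_n\le\nabla^2Q_0\le LI_n$. Consider the maps

$$Q(\theta)=Q^*+Q_0(\theta)-Q_0(\theta^*)-\nabla Q_0(\theta^*)^\top(\theta-\theta^*),\qquad(\theta^*,Q^*)\in\mathbb R^{n+1}.\tag{16}$$

These are exactly the affine perturbations $Q_0(\theta)+b^\top\theta+c$. The correspondence $(\theta^*,Q^*)\leftrightarrow(b,c)$ is a $C^1$ diffeomorphism, so it preserves null sets. For $Q_0(\theta)=\frac12\theta^\top H^*\theta$, (16) is the map of [1].

Throughout this section, the $\nu[k]$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The controller may know $Q_0$, $\sigma$ and $\Delta$.

**Theorem 3.** *Let $n\ge2$, let $\Delta$ be a rate profile, and fix a causal controller. For Lebesgue-almost every $(\theta^*,Q^*)$ in (16), almost surely,*

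$$\mathcal E[k]=\mathcal O(\phi(k))\quad\Longrightarrow\quad\liminf_{k\to\infty}N(k)/N^*(k)\ge1.$$

*In particular, if $Q_0\in C^{d+1}$ with $d\ge\max\{2,\lambda\}$, the controller of Theorem 2 has $N(k)\sim N^*(k)$ almost surely, for almost every $(\theta^*,Q^*)$.*

An exceptional set is unavoidable, because a controller could start at the optimizer and never move. The factor $2$ in $N^*$ comes from the following property of the hold.

**Lemma 6.** *Let $1\le k'<k''$. If $u$ is constant on $[k',k'')$ and $\|\tilde\theta[k]\|\le C\phi(k)$ on $[k',k'']$, then $\|\tilde\theta[k']\|\le4C\phi(k'')$.*

*Proof.* Let $m=\lfloor(k'+k'')/2\rfloor\ge k''/2$. Since $\tilde\theta$ is affine on $[k',k'']$,

$$\tilde\theta[k']=\tilde\theta[m]+\frac{m-k'}{k''-m}\big(\tilde\theta[m]-\tilde\theta[k'']\big),$$

and the fraction lies in $[0,1]$. Lemma 1(i) gives $\phi(m)\le2^{1/4}\phi(k'')$. Finally, $2\cdot2^{1/4}+1\le4$. ∎

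Thus the accuracy due at $k_{l+2}$ must already be reached at $k_{l+1}$, on a line that was chosen at $k_l$.

*Proof of Theorem 3.* Draw $(b,c)$ from $\mathcal N(0,I_{n+1})$, independently of the noise and the seed. Let $\mathcal F_k$ be generated by the seed and $y[0],\dots,y[k]$. Fix an integer $C\ge1$ and put

$$E=\{\mathcal E[k]\le C\phi(k)\text{ for all }k\ge0\}.$$

By a countable union and Fubini's theorem, it suffices to prove the conclusion a.s. on $E$ under the joint law.

*A. Posterior Uncertainty*

The differences $y[i]-Q_0(\theta[i])$ are linear Gaussian observations of $(b,c)$, with predictable regressors $\psi_i=[\theta[i]^\top,1]^\top$. Given $\mathcal F_k$, the pair $(b,c)$ is therefore Gaussian with precision matrix $I_{n+1}+\sigma^{-2}\sum_{i\le k}\psi_i\psi_i^\top$.

Let $\Pi_k$ be the inverse of the conditional covariance of $b$, and let $J_k=\lambda_{\max}(\Pi_k)$. For a unit vector $v$, the Schur complement formula gives

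$$v^\top\Pi_kv=\min_t\Big\{1+t^2+\sigma^{-2}\sum_{i\le k}(v^\top\theta[i]+t)^2\Big\}.$$

Take $t=-v^\top\theta^*$. On $E$ we have $\|\theta^*\|\le\|\hat\theta[0]\|+C$, so Lemma 1(i) gives a deterministic $C_1$ with

$$\sqrt{J_k}\le C_12^{x(k)+\Delta(x(k))}\qquad\text{on }E.\tag{17}$$

The conditional covariance of $b$ dominates $J_k^{-1}I_n$. Its conditional law is thus a mixture of laws $\mathcal N(b',J_k^{-1}I_n)$. For one of them, let $z$ solve $\nabla Q_0(z)=-b'$. Since $\nabla Q_0(\theta^*)=-b$, the density of $\theta^*$ under this law is

$$\det\nabla^2Q_0(\theta)\Big(\frac{J_k}{2\pi}\Big)^{n/2}e^{-J_k\|\nabla Q_0(\theta)-\nabla Q_0(z)\|^2/2}.$$

This is at most $\kappa^n$ times the density of $\mathcal N(z,(\mu^2J_k)^{-1}I_n)$. Integrating over a slab, we find that every $\mathcal F_k$-measurable affine hyperplane $\mathcal H$ satisfies, for all $\epsilon>0$,

$$\mathbb P\big(\sqrt{J_k}\operatorname{dist}(\theta^*,\mathcal H)\le\epsilon\mid\mathcal F_k\big)\le\kappa^n\mu\,\epsilon.\tag{18}$$

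The same bound holds at a stopping time, on the event that it is finite, by splitting over its values.

*B. Progress over Two Events*

The $k_l$ are stopping times, with $k_l=\infty$ if there is no $l$-th event. On $\{k_l<\infty\}$, choose an $\mathcal F_{k_l}$-measurable hyperplane $\mathcal H_l$ containing $\{\hat\theta[k_l]+tu[k_l]:t\in\mathbb R\}$. This is where $n\ge2$ is used.

If $k_l<\infty=k_{l+1}$, then $\hat\theta$ stays in $\mathcal H_l$ forever. On $E$ this forces $\theta^*\in\mathcal H_l$, which has probability zero by (18). Hence a.s. on $E$ all $k_l$ are finite.

Put $x_l=x(k_l)$. Define

$$Y_l=\max\{0,\ x_{l+2}-x_l-\Delta(x_l)\}$$

if $k_{l+2}<\infty$, and $Y_l=0$ otherwise. Since $\hat\theta[k_{l+1}]\in\mathcal H_l$, Lemma 6 gives $\operatorname{dist}(\theta^*,\mathcal H_l)\le4C2^{-x_{l+2}}$ on $E$. By (17), for $t\ge0$, the event $E\cap\{Y_l>t\}$ implies

$$\sqrt{J_{k_l}}\operatorname{dist}(\theta^*,\mathcal H_l)\le4CC_12^{-t}.$$

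By (18), there is a deterministic $C_2$ with

$$\mathbb P(E\cap\{Y_l>t\}\mid\mathcal F_{k_l})\le C_22^{-t}.\tag{19}$$

*C. Summation over Events*

The event $E$ is not adapted, so we localize. Put $\pi_l=\mathbb P(E\mid\mathcal F_{k_l})$, fix $p\in(0,1)$, and let $X_l=Y_l\mathbf 1\{\pi_{l+2}\ge p\}$. This variable is $\mathcal F_{k_{l+2}}$-measurable. By the tower property and (19),

$$\mathbb P(X_l>t\mid\mathcal F_{k_l})\le p^{-1}\mathbb E\big[\mathbf 1\{Y_l>t\}\pi_{l+2}\mid\mathcal F_{k_l}\big]\le p^{-1}C_22^{-t}.$$

Fact (F3) gives $\sum_{i<m}X_{2i}=\mathcal O(m)$ a.s. Splitting according to the first index with $\pi_l<p$ shows that $\mathbb P(E\cap\{\inf_l\pi_l<p\})\le p$. Letting $p\downarrow0$, we conclude that $\sum_{i<m}Y_{2i}=\mathcal O(m)$ a.s. on $E$.

For large $i$, (4) gives

$$\Lambda(x_{2i+2})-\Lambda(x_{2i})\le(1+o(1))\big(1+Y_{2i}/\Delta(x_{2i})\big).$$

Since $\Delta(x_{2i})\to\infty$, summation yields $\Lambda(x_{2m})\le(1+o(1))m$. Finally, $k<k_{2m}$ for $m=\lceil(N(k)+1)/2\rceil$. Hence

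$$N^*(k)=2\Lambda(x(k))\le(1+o(1))N(k).$$

The last assertion of the theorem follows by combining this with Theorem 2. ∎

At the tightest envelope in the table, the count $N^*$ can be attained only by choosing the update instants from the data.

**Theorem 4.** *Let $\Delta(x)=\frac12\log_2\log_2(2+x)$, so that $\phi(k)\asymp(\ln\ln k/k)^{1/4}$. Consider a causal controller that may change $u$ only at deterministic instants $0=t_0<t_1<\cdots$. Suppose that $\mathcal E[k]=\mathcal O(\phi(k))$ has positive probability for a set of $(\theta^*,Q^*)$ in (16) of positive measure. Then*

$$\liminf_{k\to\infty}\frac{\#\{l:t_l\le k\}}{\ln k}>0.$$

*Proof.* For fixed $Q^*$, write $\mathbb P_\vartheta$ for the law of the loop when $\theta^*=\vartheta$. By Fubini's theorem, we can fix $Q^*$, $C$ and $p>0$ so that

$$A=\{\vartheta:\mathbb P_\vartheta(\mathcal E[k]\le C\phi(k)\text{ for all }k)\ge p\}$$

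has positive measure.

The schedule must be infinite. If $t_l$ were its last instant, the envelope would force $\hat\theta[t_l]=\theta^*$, because an affine sequence tending to zero vanishes. The events $\{\hat\theta[t_l]=\vartheta\}$ are disjoint, and the laws are mutually absolutely continuous on $\mathcal F_{t_l}$. So $A$ would be countable.

*A. Change of Measure*

Let $\|\vartheta'-\vartheta\|=r$. The difference $\zeta$ between the maps with optimizers $\vartheta'$ and $\vartheta$ is affine. Its gradient has norm at most $Lr$, and $|\zeta(\vartheta')|\le Lr^2/2$. Thus

$$|\zeta(\theta)|\le Lr\big(\|\theta-\vartheta'\|+r/2\big).\tag{20}$$

Put $\zeta_i=\zeta(\theta[i])$. Under $\mathbb P_\vartheta$, the likelihood ratio on $\mathcal F_k$ is

$$Z=\exp\Big(\sigma^{-2}\sum_{i\le k}\big(\zeta_i\nu[i]-\zeta_i^2/2\big)\Big).$$

The variable $Z^2\exp(-\sigma^{-2}\sum_{i\le k}\zeta_i^2)$ has the same form with $2\zeta_i$ in place of $\zeta_i$, so it has mean one. If $F\in\mathcal F_k$ and $\sum_{i\le k}\zeta_i^2\le\sigma^2\Xi$ on $F$, the Cauchy–Schwarz inequality therefore gives

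$$\mathbb P_\vartheta(F)\ge\mathbb P_{\vartheta'}(F)^2e^{-\Xi}.\tag{21}$$

*B. Long Intervals Are Rare*

Put $x_l=x(t_l)$ and $g_l=x_{l+1}-x_l$. For a constant $G\ge3$ chosen below, call $l$ *long* if $g_l\ge G$. Let $\vartheta$ be a density point of $A$. For every sufficiently large long $l$, there is $\vartheta_l\in A$ with

$$13C\phi(t_{l+1})\le\|\vartheta_l-\vartheta\|\le26C\phi(t_{l+1})\le4C\phi(t_l).\tag{22}$$

Let $F_l\in\mathcal F_{t_l}$ be the event that

$$\|\theta[k]-\vartheta_l\|\le C\phi(k)\quad(k\le t_l),\qquad\|\hat\theta[t_i]-\vartheta_l\|\le4C\phi(t_{i+1})\quad(1\le i\le l).$$

Lemma 6 gives $\mathbb P_{\vartheta_l}(F_l)\ge p$. On $F_l$, (22) shows that $l$ is the first index $i\ge1$ with $\|\hat\theta[t_i]-\vartheta\|>8C\phi(t_{i+1})$. The events $F_l$ are therefore disjoint.

On $F_l$, (20) and (22) give $|\zeta_k|\le78C^2L\,\phi(t_{l+1})\phi(k)$ for $k\le t_l$. By Lemma 1(i), (21) applies with $\Xi=C_34^{-g_l}\ln(2+x_l)$, where $C_3$ does not depend on $l$ or $G$. Summing over the disjoint events yields

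$$\sum_{l\text{ long}}\exp\big(-C_34^{-g_l}\ln(2+x_l)\big)<\infty.\tag{23}$$

Choose $G$ with $C_34^{-G}\le1/2$. By (23), only $\mathcal O(\sqrt X)$ long indices have $x_l\le X$. The terms of (23) tend to zero, so $4^{g_l}\le\ln(2+x_l)$ for all but finitely many long $l$. The long intervals $[x_l,x_{l+1}]$ with $x_l\le X$ thus have total length $o(X)$.

Covering $[0,X]$ then requires at least $(1-o(1))X/G$ other intervals with $x_l\le X$. Taking $X=x(k)\sim\frac14\log_2k$ completes the proof. ∎

## VI. Illustrative Examples

The examples in this section are analytical. The three rows of the table arise as follows.

1. Take $\Delta(x)=(\lambda-1)x$ with $\lambda=\frac1{2\gamma}-1$. Then $\phi(k)=k^{-\gamma}$ and $\Lambda(x)=\ln x/\ln\lambda$.
2. Take $\Delta(x)=2\beta\log_2(1+x)$. Then $\phi(k)\asymp k^{-1/4}(\ln k)^\beta$.
3. Take $\Delta(x)=\frac12\log_2\log_2(2+x)$. Then $\phi(k)\asymp(\ln\ln k/k)^{1/4}$.

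In the last two cases, $\Lambda(x)\sim x/\Delta(x)$ and $x(k)\sim\frac14\log_2k$, which give the stated counts. Both profiles have order $1$, so $d=2$ and $C^3$ smoothness near the optimizer suffice.

The map simulated in [1] has

$$H^*=\begin{bmatrix}100&30\\30&20\end{bmatrix},$$

so $\mu=10$ and $L=110$. Assumption 3 holds with $d=2$, $(r_1,r_2)=(1,3)$ and $P=13$.

Without noise, the input converges exponentially to $\theta^*$ from every initial condition, with at most $2\log_2k+\mathcal O(1)$ events. With Gaussian noise and $\Delta(x)=x$, the input error is a.s. $\mathcal O(k^{-1/6})$ and $Q(\theta[k])-Q^*=\mathcal O(k^{-1/3})$. For almost every $(\theta^*,Q^*)$, the number of events is then a.s. asymptotic to $2\log_2\ln k$, and no causal controller achieves $\mathcal E[k]=\mathcal O(k^{-1/6})$ with a smaller leading constant.

## VII. Conclusions

With a windowed gradient estimate and a threshold tied to a decreasing dither, the architecture of [1] converges globally and without residual error under Assumptions 1–3, for any step size and dwell time. For at least two inputs, Gaussian noise and almost every affine perturbation of a sufficiently smooth strongly convex map, formula (2) gives the exact asymptotic number of updates needed to follow the envelope of a rate profile.

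The design uses known values of $\mu$, $L$ and $\sigma$, and the constants in Theorem 1 are not optimized. The sharp counts are asymptotic and grow slowly, so lower-order terms can dominate on practical horizons. The optimal counts for a single input, and for maps less smooth than Theorem 2(b) requires, are not determined here.

## Appendix

### A. Probabilistic Tools

**(F1)** Suppose that a window's length and weights $c_k$ are determined when it starts. Conditionally on the past, Assumption 2 and the Chernoff bound give, for $\sigma>0$,

$$\mathbb P\Big(\Big|\sum_kc_k\nu[k]\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2\sum_kc_k^2}\Big).$$

**(F2)** Let $(\mathcal G_j)$ be a filtration and $A_j\in\mathcal G_j$, with $\mathbb P(A_j\mid\mathcal G_{j-1})\le p_j$. Then $\sum_{i\le j}\mathbf 1_{A_i}=\mathcal O(1+\sum_{i\le j}p_i)$ a.s. This follows from Lévy's extension of the Borel–Cantelli lemmas [17, Theorem 12.15].

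**(F3)** If $X_i$ is $\mathcal G_{i+1}$-measurable and $\mathbb E[X_i^2\mid\mathcal G_i]$ is bounded by a constant, then $\sum_{i<m}X_i=\mathcal O(m)$ a.s. Indeed, the conditional means are bounded, the martingale $\sum_i(X_i-\mathbb E[X_i\mid\mathcal G_i])/(i+1)$ is bounded in $L^2$, and Kronecker's lemma applies.

### B. Proofs of the Auxiliary Lemmas

*Proof of Lemma 1.* (i) For $k\ge1$, (1) gives $k\phi(k)^4=4^{\Delta(x(k))}$, which is nondecreasing. Hence $\phi(i)^2\le\phi(k)^2\sqrt{k/i}$ for $1\le i\le k$, and the sum is at most $1+2k\phi(k)^2$. Now use $k\phi(k)^2=4^{x(k)+\Delta(x(k))}\ge1$. The case $k=0$ is immediate.

(ii) The function $z\ln(1+v/z)$ is nondecreasing in both $z$ and $v$, and is at most $v$. Thus $\Lambda'$ is nonincreasing, and $\Lambda'(z)\ge1/\Delta(z)\ge1/(z\Delta(1))$. This proves concavity and unboundedness.

Since $\rho(z)=\Delta(z)/z$ is nonincreasing,

$$1\le\Lambda(x+\Delta(x))-\Lambda(x)\le\frac{\ln(1+\rho(x))}{\ln(1+\rho(x+\Delta(x)))}.$$

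If $\lambda>1$, the right side tends to one because $\rho\to\lambda-1$. If $\lambda=1$, it does so because $\rho\to0$ and

$$\frac{\rho(x)}{1+\rho(x)}\le\rho(x+\Delta(x))\le\rho(x).$$

Concavity of $\Lambda$ now gives (3) and (4). ∎

*Proof of Lemma 2.* The $r_i$ are distinct integers in $(0,P/2)$, so the two identities are discrete Fourier orthogonality.

The product $\prod_i\sin(r_it)^{\alpha_i}$ is a trigonometric polynomial of degree exactly $\sum_i\alpha_ir_i$. These degrees are distinct, so any nontrivial linear combination is a nonzero trigonometric polynomial of degree less than $P/2$. It has fewer than $P$ zeros per period and cannot vanish at all the points $2\pi m/P$. ∎

*Proof of Lemma 3.* Write $a=a_j$ and $g=\nabla Q(\bar\theta)$. Then

$$\bar y_m=Q(\bar\theta)+a\,g^\top s[m]+e_m+\bar\nu_m,\qquad|e_m|\le nLa^2/2.$$

By Lemma 2, the first two terms contribute exactly $g$ to (9). For a unit vector $v$, the mean of $(v^\top s[m])^2$ is $1/2$. By the Cauchy–Schwarz inequality, the $e_m$ therefore contribute a vector of norm at most $nLa/\sqrt2\le\frac34nLa$. This settles the case $\sigma=0$.

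For $\sigma>0$, each coordinate of the noise contribution has weights with $\sum_kc_k^2=2/(a^2W)$. By (F1), its modulus exceeds $\sqrt nLa/4$ with probability at most $2e^{-a^4W/\eta}\le\delta/(2nw^2)$. A union bound over the $n$ coordinates completes the proof. ∎

*Proof of Lemma 4.* Write $a=a_j$, $F(z)=Q(\bar\theta+az)$ and $z^*=(\theta^*-\bar\theta)/a$, so that $\|z^*\|\le R$. By (6), $\nabla^2Q(\theta^*)\ge\mu I_n$. For small $a$, the function $F$ is therefore $(\mu a^2/2)$-strongly convex on the ball $\|z\|\le R$. This ball contains every $s[m]$.

Let $F_d$ be the Taylor polynomial of $F$ of degree $d$ at $0$. Both $F-F_d$ and its gradient are $\mathcal O(a^{d+1})$ on the ball, uniformly in $\bar\theta$. By Lemma 2, least squares is a fixed linear map of the $P$ data values that reproduces polynomials of degree at most $d$. Applying it to $\bar y_m-F_d(s[m])$ gives

$$\max_{\|z\|\le R}\|\nabla q(z)-\nabla F(z)\|\le C'\Big(a^{d+1}+\max_m|\bar\nu_m|\Big)=:\varepsilon.$$

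The chosen minimizer $z$ satisfies $\nabla q(z)^\top(z-z^*)\le0$. Hence

$$\frac{\mu a^2}2\|z-z^*\|^2\le\nabla F(z)^\top(z-z^*)\le\varepsilon\|z-z^*\|.$$

Since $\|\bar\theta+\xi-\theta^*\|=a\|z-z^*\|$, (10) follows. ∎

## References

[1] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and F. Allgöwer, "Event-triggered discrete-time multivariable extremum seeking systems," arXiv:2607.25223, 2026.

[2] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, 2000.

[3] C. T. Yilmaz, M. Diagne, and M. Krstić, "Exponential and prescribed-time extremum seeking with unbiased convergence," arXiv:2401.00300.

[4] A. Jbara, E. Fridman, and X. Yang, "Extremum seeking of static maps in the presence of unknown large time-varying delays," arXiv:2604.04754, 2026.

[5] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

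[6] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and F. Allgöwer, "Discrete-time event-triggered extremum seeking," arXiv:2604.01450, 2026.

[7] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and Z.-P. Jiang, "Robust event-triggered extremum seeking: A small gain paradigm," arXiv:2612.06890, 2026.

[8] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," in *Proc. COLT*, 2013.

[9] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, vol. 44, 2016.

[10] J. Duchi, F. Ruan, and C. Yun, "Minimax bounds on stochastic batched convex optimization," in *Proc. COLT*, PMLR 75, pp. 3065–3162, 2018.

[11] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov, "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions," arXiv:2610.05517, 2026.

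[12] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, vol. 23, 1952.

[13] S. Z. Khong, D. Nešić, Y. Tan, and C. Manzie, "Unified frameworks for sampled-data extremum seeking control: Global optimisation and multi-unit systems," *Automatica*, vol. 49, 2013.

[14] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*. SIAM, 2009.

[15] S. Shashaani, F. S. Hashemi, and R. Pasupathy, "ASTRO-DF: A class of adaptive sampling trust-region algorithms for derivative-free stochastic optimization," *SIAM J. Optim.*, vol. 28, 2018.

[16] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, vol. 35, 1964.

[17] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.
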